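# THE LIMITS OF RECONSTRUCTION FOR TIMED ONCOGENETIC TREES

Claude

*Autonomous unpublished manuscript*

The Reconstruction Theorem of Szabo and Boucher states that pairwise frequencies determine a non-skewed oncogenetic tree if false positives are sufficiently rare. We show that for timed trees with unknown error rates and unknown observation-time distribution this statement is false, and that no method attains the accompanying sample size bound. For any number $n\ge2$ of alterations and arbitrarily small positive error rates, we construct a tree with one initiating event that mimics an error-free star, although both satisfy the hypotheses of the theorem. We then determine what remains possible without these hypotheses. If the star is excluded and $n\ge3$, frequencies of triples are sufficient and, in general, necessary to identify the tree. If it is allowed and $n\ge4$, the same holds for quadruples.

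Keywords: Oncogenesis, identifiability, observation errors, sample size, total positivity.

## 1. INTRODUCTION

Desper *et al.* (1999) proposed describing the accumulation of genetic alterations by a rooted tree, and recovered the tree from the frequencies of single alterations and of pairs. Szabo and Boucher (2002) added false positive and false negative observations. In their later account, Szabo and Boucher (2008) state that a greedy algorithm recovers every non-skewed tree, timed or untimed, provided that $\varepsilon_+<\sqrt{p_{\min}}(1-\varepsilon_+-\varepsilon_-)$, and they give a sufficient sample size. The algorithm is told neither the error rates nor the distribution of tumor ages.

The same noise condition appears in the work of Olde Loohuis *et al.* (2014) on untimed trees. Katiyar *et al.* (2020) and Casanellas *et al.* (2021) determined how much of a tree-structured Markov model is identifiable under unknown noise. Their results do not cover timed oncogenetic trees, in which the unobserved age of the tumor couples the branches.

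This paper gives an obstruction that applies to every method. A noisy tree in which one alteration precedes all the others can imitate an error-free star, in which no alteration requires another. The two models agree exactly on every triple of alterations. Their full distributions can be made arbitrarily close while the published sample size stays bounded (Theorem 1). The construction is analogous to the mimicry of one phylogeny by a mixture on another (Matsen and Steel, 2007).

We also show that the obstruction cannot be made much stronger. When the star is excluded, triples give a polynomial sample size bound with no condition on skewness or on the ratio of noise to $p_{\min}$ (Theorem 2), whereas pairs still fail (Theorem 3). With at least four alterations, quadruples identify every timed tree (Theorem 4).

## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. The Model and the Data

Let $T$ be a tree on $M_0,M_1,\dots,M_n$, directed away from its root $M_0$. A *branch* consists of a child of the root and all its descendants. In the *star*, every alteration is a child of the root. In the *broom*, $M_1$ is the only child of the root, and $M_2,\dots,M_n$ are children of $M_1$.

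**Definition 1.** A *timed tree* consists of $T$, rates $\lambda_1,\dots,\lambda_n>0$ and a distribution $\varphi$ on $(0,\infty)$. Draw $r_0=t$ from $\varphi$. For each edge $\overrightarrow{M_jM_i}$ put $r_i=r_j-E_i$, where the $E_i$ are exponential with rates $\lambda_i$, independent of each other and of $t$. The true status of $M_i$ is $X_i=\mathbf 1\{r_i>0\}$.

For $i\ge1$ we observe $Y_i$, obtained from $X_i$ by independently changing a 0 to 1 with probability $\varepsilon_+$ and a 1 to 0 with probability $\varepsilon_-$. A *model* is a timed tree together with error rates satisfying $\varepsilon_++\varepsilon_-<1$. The data are $N$ independent copies of $Y$. We use the following notation:

- $a=\varepsilon_+$, $b=1-\varepsilon_-$, $\gamma=b-a$ and $\chi=a/\gamma$, so that $E[Y_i\mid X]=a+\gamma X_i$.
- $p_i=EX_i$, $p_{ij}=EX_iX_j$ and $C_{ij}=p_{ij}-p_ip_j$. The extreme values of $p_1,\dots,p_n$ are $p_{\min}$ and $p_{\max}$.
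- An asterisk denotes the corresponding quantity for $Y$. Thus $p_i^*=a+\gamma p_i$ and $C^*_{ij}=\gamma^2C_{ij}$ for distinct $i,j\ge1$.
- The *frequencies of order $d$* are the numbers $E\prod_{i\in I}Y_i$ with $|I|\le d$.

For distinct $i,j\ge1$ put $G_{ij}(z,z')=E[(Y_i-z)(z'-Y_j)]$. Then

$$G_{ij}(a,b)=(p_i^*-a)(b-p_j^*)-C_{ij}^*=\gamma^2P(X_i=1,X_j=0).\tag{1}$$

This vanishes exactly when $M_j$ is an ancestor of $M_i$, so the tree is easily identified if the error rates are known.

We will need the positive dependence of the alterations. A related property of Markov models on phylogenies was proved by Steel and Faller (2009).

**Lemma 0.** *(a) Reweight the law of a timed tree by a nonnegative function $W$ of a single $X_j$, with $EW>0$. Under the reweighted law, bounded increasing functions of $(r_0,\dots,r_n)$ have nonnegative covariance.*

*(b) Suppose that $\varphi$ is not a point mass, that $i,k,l$ are distinct, and that neither $M_k$ nor $M_l$ is an ancestor of $M_i$. Then $\operatorname{Cov}(X_k,X_l\mid X_i=1)>0$.*

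**Proof.** With respect to the product of $\varphi$ and Lebesgue measures, the reweighted density is proportional to

$$f(r)=W\prod_{\overrightarrow{M_jM_i}}e^{-\lambda_i(r_j-r_i)}\mathbf 1\{r_i\le r_j\}.$$

This is a product of functions of one coordinate and the indicator of a sublattice, so $f(r\vee r')f(r\wedge r')\ge f(r)f(r')$. The FKG inequality (Karlin and Rinott, 1980) says that increasing functions are nonnegatively correlated under any such density. This proves (a).

For (b), apply (a) to point masses $\varphi$: the covariance given both $t$ and $X_i=1$ is nonnegative. Applying (a) to two-point distributions shows that $P(X_k=1\mid X_i=1,t)$ is nondecreasing in $t$. This function is analytic, is less than 1, and tends to 1, so it is strictly increasing. The same holds for $l$. Since $t$ is not constant given $X_i=1$, the law of total covariance gives (b). □

### 2.2. The Published Guarantees

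Following Szabo and Boucher (2008), let $\beta=\min_i(p_{\mathrm{parent}(i)}-p_i)$ and

$$\alpha=\min\left(\frac{p_i+p_j}{p_k+p_j}-\frac{p_{ij}}{p_j}\right).$$

The minimum is over ordered pairs of distinct vertices, neither an ancestor of the other, with least common ancestor $M_k$. If there are no such pairs we put $\alpha=1$. The tree is *non-skewed* if $\alpha>0$.

Their Reconstruction Algorithm processes the alterations in increasing order of frequency. It assigns to $M_i$ the unprocessed parent $M_j$ with the largest score $p^*_{ij}/(p_i^*+p_j^*)$. The root is not measured, and enters with $p_0^*=1$ and $p_{i0}^*=p_i^*$.

Their Theorem 1 states that exact frequencies yield $T$ whenever $\alpha>0$ and $\chi^2<p_{\min}$. Their Theorem 3 states that, under the same hypotheses, the probability of error is at most $\xi$ if

$$N\ge\frac{81(p_{\max}+\chi)^3\ln[n(n+1)/(2\xi)]}{\gamma^3\left(\min[\alpha p_{\min}^2+\beta\chi^2,\ \beta(p_{\min}-\chi^2)]\right)^2}.\tag{2}$$

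### 2.3. The Root Condition

The proof of their Lemma 1.3 applies the error formulas to the root, as if $p_0^*=b$. The comparison that the algorithm actually makes is different. For $0<p<h<1$ write $p^*=a+\gamma p$, $h^*=a+\gamma h$ and

$$\begin{aligned}\Phi(h,p)&=\gamma^2p(1-h)(1+p^*)-p^{*2}(1-h^*)\\&=\gamma^2\left\{(1-h)\left[\gamma(p-\chi^2)+\varepsilon_-p\right]-\varepsilon_-(p+\chi)^2\right\}.\end{aligned}\tag{3}$$

The inequality $\Phi>0$ implies $\chi^2<p$, and the two are equivalent when $\varepsilon_-=0$.

**Proposition 1.** *Apply the Reconstruction Algorithm to the exact frequencies of a non-skewed model. It returns $T$ if $\Phi(p_j,p_i)>0$ on every edge $\overrightarrow{M_jM_i}$ with $j\ne0$. It fails if $\Phi(p_j,p_i)<0$ on one such edge.*

**Proof.** When $M_i$ is reached, its descendants have been processed and its ancestors have not. If its parent is $M_j\neq M_0$, then

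$$p_{ij}^*(1+p_i^*)-p_i^*(p_i^*+p_j^*)=\Phi(p_j,p_i).$$

The sign of $\Phi$ therefore decides between the parent and the root.

The other comparisons are those of Szabo and Boucher. For an ancestor $M_k\ne M_0$ of $M_i$ and a third alteration $M_j$, the difference $p^*_{ik}(p_i^*+p_j^*)-p^*_{ij}(p_i^*+p_k^*)$ equals

$$\gamma^3\left[p_i(p_i+p_j)-p_{ij}(p_i+p_k)+2\chi(p_i-p_{ij})+\chi^2(p_k-p_j)\right].$$

If $M_j$ is the parent, this is $-\gamma^3(p_k-p_j)(p_i-\chi^2)$, which is negative when $\Phi>0$. If $M_j$ is neither an ancestor nor a descendant of $M_i$, and $M_k$ is their least common ancestor, it is positive by non-skewness. This last conclusion extends to $k=0$: the identity then holds with $p_0^*=b$ and $p^*_{i0}=bp_i^*$, and the actual score of the root is at least as large. □

## 3. INDISTINGUISHABLE TREES

One might hope to avoid the root condition by choosing a better algorithm. Our main result shows that the condition comes from the model itself.

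**Theorem 1 (Mimicry Theorem).** *Let $n\ge2$, let $\varepsilon_+,\varepsilon_->0$ with $\varepsilon_++\varepsilon_-<1$, and let $0<p<1$. There is an $h_0<1$, depending only on $p$ and the error rates, with the following property. For each $h\in(p,1)$ and all small $\eta>0$, there are a timed broom $B_\eta$ with these error rates and an error-free timed star $S_\eta$ such that:*

*(i) $B_\eta$ and $S_\eta$ have the same frequencies of order three.*

*(ii) As $\eta\to0$, their observed distributions converge to a common limit. In $B_\eta$ we have $p_1\to h$ and $p_2=\dots=p_n\to p$.*

*(iii) If $\Phi(h,p)<0$, then $\alpha(S_\eta)$ has a positive limit.*

*(iv) If $h>h_0$ or $n=2$, then $\alpha(B_\eta)$ has a positive limit.*

We first describe the common limit, and then prove the theorem using two lemmas.

For $q\in(p,1)$ put $w=p/q$ and $\mu=\ln(1-b)/\ln(1-a-\gamma q)>1$. In the star, give $M_1$ the rate $\mu$ and all other alterations the rate 1. Parametrize time by

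$$t=-\ln(1-a-\gamma v),\qquad v\in J=\left(-a/\gamma,\ (1-a)/\gamma\right).$$

At this time each of $M_2,\dots,M_n$ is present with probability $a+\gamma v$, and $M_1$ is present with probability $a+\gamma u(v)$, where

$$u(v)=\frac{1-a-(1-a-\gamma v)^\mu}{\gamma}.$$

The function $u$ is strictly concave, with $u'>0$, $u(q)=1$ and $x:=u(0)\in(0,1)$.

The quantity $(1-w)x+w$ is continuous in $q$. It tends to 1 as $q\downarrow p$ and to $p$ as $q\uparrow1$, so we can fix $q$ for which it equals $h$. Let $h_0$ be its value at $q_0=2p/(1+p)$. If $h>h_0$, we choose $q<q_0$.

Every probability measure on $J$ now defines a timed star. Let $S_0$ be the one defined by $\nu_0=(1-w)\delta_0+w\delta_q$.

**Lemma 1.1.** *There are finitely supported probability measures $\nu_\eta\to\nu_0$ on $J$ such that*

$$\int v(1-u)\,d\nu_\eta=\int v^2(1-u)\,d\nu_\eta=0,\tag{4}$$

*and whose moments $m_k=\int v^kd\nu_\eta$, $k=1,2,3$, satisfy $m_1m_3>m_2^2$ for small $\eta>0$.*

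**Proof.** Take $\nu_\eta=(1-w-\eta)\delta_y+w\delta_z+\eta\delta_{q/2}$, and write Eq. (4) as

$$\int v(v-q)(1-u)\,d\nu_\eta=0,\qquad\int v(1-u)\,d\nu_\eta=0.$$

These equations hold at $(y,z,\eta)=(0,q,0)$, where their Jacobian in $(y,z)$ is

$$\begin{pmatrix}-(1-w)q(1-x)&0\\(1-w)(1-x)&-wqu'(q)\end{pmatrix}.$$

This matrix is nonsingular, and $0$ is interior to $J$ because $a>0$. The implicit function theorem gives smooth solutions $y(\eta),z(\eta)\in J$. Differentiating the first equation gives

$$(1-w)y'(0)=-\frac{q\,(1-u(q/2))}{4(1-x)}.$$

Consequently

$$\int v(v-q)^2d\nu_\eta=\frac{\eta q^3}{8}\left[1-\frac{2(1-u(q/2))}{1-x}\right]+O(\eta^2).$$

The bracket is positive, since $u(q/2)>(1+x)/2$ by strict concavity. Finally,

$$m_1m_3-m_2^2=m_1\int v(v-q)^2d\nu_\eta-\left(\int v(v-q)\,d\nu_\eta\right)^2.$$

Here $m_1\to p$ and the last square is $O(\eta^2)$, so the difference is positive for small $\eta>0$. □

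Now consider a broom with rate $R$ for $M_1$ and rate 1 for the other alterations. Given $r_1>0$, these occur independently with probability $v=1-e^{-r_1}$. Let $\pi$ be the law of $v$ restricted to the event $X_1=1$. It is a measure on $[0,1]$ of mass $p_1$, and the distribution of $X$ is a weakly continuous function of $\pi$.

**Lemma 1.2.** *Put $m_0=\int u\,d\nu_\eta$. For small $\eta>0$ there is a timed broom whose measure $\pi_\eta$ has moments $m_0,m_1,m_2,m_3$.*

**Proof.** Let $K\subset\mathbb R^4$ be the convex hull of the origin and the points $(1,v,v^2,v^3)$, $0\le v\le1$. By the solution of the truncated Hausdorff moment problem (Karlin and Studden, 1966), $m\in K$ if and only if $m_0\le1$ and the matrices

$$\begin{pmatrix}m_1&m_2\\m_2&m_3\end{pmatrix},\qquad\begin{pmatrix}m_0-m_1&m_1-m_2\\m_1-m_2&m_2-m_3\end{pmatrix}$$

are positive semidefinite. The first is positive definite by Lemma 1.1. As $\eta\to0$, the vector $m$ tends to the moments of

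$$\pi_0=(1-w)x\,\delta_0+w\,\delta_q.$$

This measure has mass $h<1$ and two atoms in $[0,1)$. For small $\eta$ we therefore have $m_0<1$, and the second matrix is also positive definite. Hence $m$ is interior to $K$.

It follows that $m$ is interior to the convex hull of the origin and finitely many points $(1,v,v^2,v^3)$ with $0<v<1$. As $R\to\infty$, the moment vector of the broom observed at the fixed time $-\ln(1-v)$ tends to $(1,v,v^2,v^3)$. At time $R^{-2}$ it tends to the origin. For large finite $R$, the convex hull of these perturbed points still contains $m$. The weights of a convex combination representing $m$ define $\varphi$. □

**Proof of the Mimicry Theorem.** Let $S_\eta$ be the star defined by $\nu_\eta$, and let $B_\eta$ be the broom of Lemma 1.2 with the given error rates.

(i) In both models put $Z_i=(Y_i-a)/\gamma$. Consider a nonempty product of $Z_1^e$, $e\in\{0,1\}$, and $k$ distinct variables among $Z_2,\dots,Z_n$, with $e+k\le3$. Its expectation is $\int u^ev^kd\nu_\eta$ in the star and $m_k$ in the broom. These are equal by Eq. (4) and the definition of $m$.

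(ii) Any weak limit point of $\pi_\eta$ has the same moments up to degree three as $\pi_0$. It integrates $v(v-q)^2$ to zero, so it is supported on $\{0,q\}$, and hence equals $\pi_0$.

The limiting broom thus has two classes of tumors. With probability $1-w$ only $M_1$ can be present, and it is present with probability $x$. With probability $w$, $M_1$ is present and the others occur independently with probability $q$. Adding the errors gives exactly the distribution of $S_0$.

(iii) We have $\alpha(S_\eta)\to\alpha(S_0)$. In $S_0$ the marginal probabilities are $h^*>p^*$, and $C_{1i}=\gamma^2p(1-h)$ for $i\ge2$. Of the two non-skewness inequalities for the pair $\{1,i\}$, the stronger is $p_{1i}<p^*(p^*+h^*)/(1+p^*)$. This is equivalent to

$$\frac{C_{1i}}{1-h^*}<\frac{p^{*2}}{1+p^*},$$

which is $\Phi(h,p)<0$. For distinct $i,k\ge2$ the required inequality is $C_{ik}/(1-p^*)<p^{*2}/(1+p^*)$. It follows from the preceding one, because log-convexity of the moments of $V=e^{-t}$ gives

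$$\frac{C_{ik}}{1-p^*}=\frac{EV^2}{EV}-EV\le\frac{EV^{\mu+1}}{EV^\mu}-EV=\frac{C_{1i}}{1-h^*}.$$

(iv) There is nothing to prove for $n=2$. For $n\ge3$ and $h>h_0$,

$$\alpha(B_\eta)=\frac{2m_1}{m_0+m_1}-\frac{m_2}{m_1}\to\frac{2p}{h+p}-q>q_0-q>0.\qquad\square$$

**Corollary 1.** *Fix $n\ge2$ and positive error rates with $0<\chi<1$. There is a family of non-skewed timed models, each with these error rates or with no errors, all satisfying $\chi^2<p_{\min}$, on which the right side of Eq. (2) is bounded for each $\xi$. Nevertheless, for every $N$, every estimator of the tree from the data has worst-case probability of error at least $1/2$ on this family.*

**Proof.** Choose $p\in(\chi^2,1)$. By Eq. (3), $\Phi(h,p)<0$ for $h$ close to 1, and we can also take $h>h_0$. Use the models $B_\eta$ and $S_\eta$ for small $\eta$. In both sequences $\alpha$, $\beta$ and $p_{\min}-\chi^2$ have positive limits, with $\chi=0$ for the stars. Thus the right side of Eq. (2) is bounded.

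Let $d_\eta$ be the total variation distance between the two observed distributions. The two probabilities of error of any estimator add up to at least $1-Nd_\eta$, and $d_\eta\to0$. □

Theorem 1 also gives a converse to Proposition 1. Suppose that the error rates are positive and $\Phi(h,p)<0$, with $h>h_0$ if $n\ge3$. Then any rule based on pairs or triples that recognizes error-free non-skewed stars must misidentify non-skewed brooms with frequencies arbitrarily near $(h,p)$.

For fixed $p$ and sufficiently small equal error rates, the restriction $h>h_0$ is automatic. Indeed, as $\varepsilon_+=\varepsilon_-\to0$ we have $x\le\mu a/\gamma\to0$ at $q=q_0$, so $h_0\to(1+p)/2$. Meanwhile $\Phi(h,p)\to p(1-h)$ uniformly in $h$.

## 4. EXAMPLE: TWO READINGS OF ONE POPULATION

Consider two classes of tumors, with the observed alterations independent within each class:

| Share of tumors | $P(Y_1=1)$ | $P(Y_i=1)$, $i\ge2$ |
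|---|---|---|
| 0.1 | 0.19 | 0.10 |
| 0.9 | 0.75 | 0.50 |

This is the error-free star with rates $2,1,\dots,1$, observed at times $\ln(10/9)$ and $\ln2$. It is also the limit of the brooms above with $\varepsilon_+=0.10$, $\varepsilon_-=0.25$, $w=0.9$ and $q=8/13$. For every $n\ge3$ the two readings have the following parameters:

| | $\alpha$ | $\beta$ | $p_{\min}$ | $\chi^2$ |
|---|---|---|---|---|
| Star | 0.053 | 0.306 | 0.460 | 0 |
| Brooms, in the limit | 0.139 | 0.086 | 0.554 | 0.024 |

In both rows $\alpha$, $\beta$ and $p_{\min}$ exceed the values 0.032, 0.031 and 0.26 that Szabo and Boucher (2008) report for their renal carcinoma tree. That fitted tree is not itself affected by the root condition. With $\varepsilon_+=0$ the condition reads $1-h>\varepsilon_-p$, which holds for their $\varepsilon_-=0.228$ and $p_{\max}=0.78$.

## 5. RECONSTRUCTION WHEN THE STAR IS EXCLUDED

### 5.1. A Sample Size Bound from Triples

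We now show that the star is essential to Corollary 1.

**Definition 2.** Let $0<s\le1/2$. A model is *$s$-separated* if $\gamma\ge s$, if $s\le p_i\le1-s$ for all $i\ge1$, and if $P(X_i=1,X_j=0)\ge s$ for all distinct $i,j\ge1$ such that $M_j$ is not an ancestor of $M_i$.

Every model is $s$-separated for some $s$. For a non-skewed model one can take $s=\min(\gamma,\beta p_{\min}/2)$, because non-skewness gives $p_i-p_{ij}>p_i(p_k-p_j)/(p_k+p_i)$ for the pairs in the definition of $\alpha$. In particular, one value of $s$ serves for the whole family in Corollary 1.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For every $s$-separated model with $n\ge3$ whose tree is not the star, the algorithm in Figure 1 returns $T$ from the exact frequencies of order three. From a sample of size $N\ge K_0s^{-54}\ln(n/\xi)$, it returns $T$ with probability at least $1-\xi$.*

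For distinct $i,j,k\ge1$ define

$$\begin{aligned}D_{j;ik}(z)&=E[z-Y_j]\,E[(z-Y_j)Y_iY_k]-E[(z-Y_j)Y_i]\,E[(z-Y_j)Y_k]\\&=C^*_{ik}(z-p_j^*)^2-C^*_{ijk}(z-p_j^*)-C^*_{ij}C^*_{jk},\end{aligned}\tag{5}$$

where $C^*_{ijk}$ is the third mixed central moment. This is the classical quadratic for fitting two latent classes to three binary variables (Lazarsfeld and Henry, 1968; Allman *et al.*, 2015). We obtain the error rates from its extreme roots. Scott *et al.* (2013) identify label noise by a similar extremal principle.

> **Reconstruction from triples**
>
> (i) Set $\rho=2^{-21}s^{22}$ and $\tau=s^5\rho/64$. Estimate $p^*,C^*,D,G$ by substituting sample frequencies.
>
> (ii) Join $i$ and $j$ in a graph $\Gamma$ if $\hat C^*_{ij}\ge s^4/2$. If no two edges of $\Gamma$ meet and $\min_{k\ne l}\hat C^*_{kl}<\rho$, direct each edge away from its more frequent end, attach the vertices without a parent to the root, and stop.
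>
> (iii) Otherwise let $\hat a$ and $\hat b$ be the infimum and supremum of the set of $z\in[0,1]$ for which some $\hat D_{j;ik}(z)<-\tau$.
>
> (iv) Declare $M_j$ an ancestor of $M_i$ if $\hat G_{ij}(\hat a,\hat b)<s^3/2$.

Fig. 1. Algorithm for an $s$-separated model whose tree is not the star.

The first of two lemmas locates the error rates. The second handles nearly constant observation times.

**Lemma 2.1.** *Every $D_{j;ik}$ is nonnegative outside $(a,b)$. If $M_j$ is an ancestor of $M_i$, then $D_{j;ik}(b)=D_{i;jk}(a)=0$, and*

$$\begin{aligned}D_{j;ik}(z)&\le-(p_i^*-a)\,C^*_{jk}\,(b-z)&&\text{for }p_j^*\le z\le b,\\D_{i;jk}(z)&\le-(b-p_j^*)\,C^*_{ik}\,(z-a)&&\text{for }a\le z\le p_i^*.\end{aligned}$$

**Proof.** For $z\notin(a,b)$ the variable $z-a-\gamma X_j$ has constant sign. Reweighting by its absolute value $W$ and using Lemma 0(a) gives

$$D_{j;ik}(z)=\gamma^2(EW)^2\operatorname{Cov}_W(X_i,X_k)\ge0.\tag{6}$$

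At $z=b$ the reweighting conditions on $X_j=0$, and at $z=a$ it conditions on $X_j=1$. The two stated zeros follow, because $X_j=0$ forces $X_i=0$, and $X_i=1$ forces $X_j=1$.

The quadratics are convex, since covariances are nonnegative. Bound $D_{j;ik}$ by its chord over $[p_j^*,b]$, and $D_{i;jk}$ by its chord over $[a,p_i^*]$. Equation (5) and the identity $C_{ij}^*=(p_i^*-a)(b-p_j^*)$ then give the inequalities. □

**Lemma 2.2.** *Suppose that every branch of an $s$-separated model has at most two vertices, and that $C_{ij}\ge s^4/4$ for some $M_i,M_j$ in different branches. Then $C^*_{kl}\ge2\rho$ for all distinct $k,l\ge1$.*

**Proof.** Put $\theta=s^4/16$, and let $t_-\le t_+$ be the $\theta$ and $1-\theta$ quantiles of $\varphi$. Write $g_k(t)=P(X_k=1\mid t)$ and $\Delta_k=g_k(t_+)-g_k(t_-)$. For independent times $t,t'$, Lemma 0(a) and the law of total covariance give

$$C_{kl}\ge\tfrac12E\left[(g_k(t)-g_k(t'))(g_l(t)-g_l(t'))\right]\ge\theta^2\Delta_k\Delta_l.\tag{7}$$

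For different branches the first inequality is an equality. Both times lie in $[t_-,t_+]$ with probability at least $1-4\theta$. Thus $4\theta\le C_{ij}\le(4\theta+\Delta_i)/2$, and $\Delta_i\ge4\theta$.

The waiting time for $M_i$ is a sum of at most two exponentials. Rescaling the integral of their joint density by $t$ shows that $g_i(t)/t^2$ is nonincreasing. Hence $\Delta_i\le2(1-t_-/t_+)$, which gives $t_+/t_-\ge1+2\theta$.

Fix any $k$ and put $A=1-g_k(t_-)$. The definition of the quantiles gives $A\ge s-\theta\ge s/2$, and likewise $g_k(t_+)\ge s/2$. If $1-A<s/4$, then $\Delta_k\ge s/4$. Otherwise we use the log-concavity of the survival function of a sum of independent exponentials. It gives $1-g_k(t_+)\le A^{1+2\theta}$, so

$$\Delta_k\ge A(1-A^{2\theta})\ge2\theta A(1-A)\ge\theta s^2/4.$$

In both cases $\Delta_k\ge\theta s^2/4$. Equation (7) now gives $C^*_{kl}\ge\theta^4s^6/16=2\rho$. □

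**Proof of Theorem 2.** The estimated quantities are fixed polynomials in $z,z'\in[0,1]$ and in the frequencies of order three, of which there are at most $n^3$. Since $\tau=(s/2)^{27}$, Hoeffding's inequality makes all the estimates uniformly accurate to within $\tau$ with probability at least $1-\xi$, for a suitable $K_0$. Assume this accuracy.

If $M_j\ne M_0$ is an ancestor of $M_i$, then $C^*_{ij}=\gamma^2p_i(1-p_j)\ge s^4$. Every such pair is therefore joined in $\Gamma$.

Suppose that the algorithm stops in step (ii). Then every branch has at most two vertices, and some $C_{kl}^*<2\rho$. By Lemma 2.2, $\Gamma$ has no edge between different branches. Its edges are therefore the non-root edges of $T$. They are directed correctly, because the observed probabilities of their ends differ by at least $s^2>2\tau$.

Suppose that it continues. We claim that there are an alteration $M_i$, an ancestor $M_j\ne M_0$, and a third alteration $M_k$ with $C^*_{ik},C^*_{jk}\ge\rho/2$.

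If some branch has at least three vertices, take its top vertex as $M_j$ and two others as $M_i,M_k$. Then $C^*_{jk}\ge s^4$. Lemma 0(a), applied given $X_j=1$, yields $p_{ik}\ge p_ip_k/p_j$, so $C^*_{ik}\ge s^5$.

If there is no such branch, then either every $\hat C^*_{kl}\ge\rho$, or $\Gamma$ has an edge between different branches and Lemma 2.2 applies. In both cases every $C^*_{kl}\ge\rho/2$. Since $T$ is not the star and $n\ge3$, the claim follows.

For this triple, Lemma 2.1 shows that $D_{j;ik}(b-s^3/8)$ and $D_{i;jk}(a+s^3/8)$ are at most $-s^5\rho/16=-4\tau$. It also shows that no $z\notin(a,b)$ qualifies in step (iii). Hence $\hat a$ and $\hat b$ are accurate to within $s^3/8$, and

$$|\hat G_{kl}(\hat a,\hat b)-G_{kl}(a,b)|\le s^3/4+\tau<s^3/2$$

for all pairs. By Eq. (1), $G_{kl}(a,b)$ is zero if $M_l$ is an ancestor of $M_k$, and is at least $s^3$ otherwise. Step (iv) is therefore correct. □

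### 5.2. Pairs Do Not Suffice

The next example shows that triples cannot be replaced by pairs in Theorem 2. Its trees are allowed to be skewed.

**Theorem 3.** *Let $n\ge3$. For $e=1,2$, let $T_e$ be the tree in which $M_1,M_2$ are children of the root and all other alterations are children of $M_e$. There are models on $T_1$ and $T_2$ with the same frequencies of order two. Their error rates can be taken arbitrarily close to any prescribed positive values with sum less than 1.*

**Proof.** We may assume $n\ge4$, since $M_4$ can be deleted afterwards. Use the rates $2R,R,1,\dots,1$. The pairwise probabilities on $T_e$ are determined by

$$f=(p_1,p_2,p_{12},p_3,p_{34})\quad\text{and}\quad\omega=P(X_3=1,X_{3-e}=0).$$

Let $\varphi$ be supported on $1/R,2/R,3/R,4/R,1,2$. As $R\to\infty$, the values of $f$ at these six times tend, for either tree, to

$$(1-c^2,\ 1-c,\ (1-c^2)(1-c),\ 0,\ 0)\quad\text{and}\quad(1,1,1,v,v^2),$$

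with four distinct values of $c\in(0,1)$ and two of $v\in(0,1)$. These points are affinely independent. In an affine dependence the last two coordinates eliminate the last two points, and a Vandermonde determinant eliminates the rest.

Let $U$ be a closed ball in the interior of their simplex. For all $R$ at least some $R_0$, each $f\in U$ is realized by unique positive weights, continuous in $(f,R)$. The resulting $\omega$ is positive and continuous, and tends to zero as $R\to\infty$. Let $\omega_0>0$ be its minimum at $R=R_0$, over $U$ and both trees. By the intermediate value theorem, both trees realize every $(f,\omega)\in U\times(0,\omega_0)$.

Pass the center of $U$ through the prescribed errors $(a,b)$, obtaining $f^*$ with $p_1^*>p_2^*$. For $(a',b')$ near $(a,b)$, the same $f^*$ arises from another point of $U$. The map with components

$$H_e(a',b')=(p_3^*-a')(b'-p_e^*),\qquad e=1,2,$$

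has Jacobian determinant $(p_3^*-a)(p_1^*-p_2^*)\ne0$ at $(a,b)$. For small $\zeta>0$ there is thus a nearby point with

$$H_1(a',b')=H_1(a,b)+\zeta,\qquad H_2(a',b')=H_2(a,b)-\zeta.$$

Give $T_1$ the errors $(a,b)$ and $\omega=\zeta/\gamma^2$. Give $T_2$ the errors $(a',b')$ and $\omega=\zeta/(b'-a')^2$. The two models share $f^*$. By Eq. (1), both have $C^*_{13}=H_1(a,b)$ and $C^*_{23}=H_2(a',b')$. □

## 6. IDENTIFICATION FROM QUADRUPLES

For $n=2$ and $n=3$, Theorem 1 gives different trees with identical observed distributions. For larger $n$, its exact agreement cannot be extended beyond order three.

**Theorem 4.** *Let $n\ge4$. Two models with the same frequencies of order four have the same tree. Moreover, there is an estimator that, under every model, is almost surely correct for all sufficiently large $N$.*

**Proof.** If neither tree is the star, apply Theorem 2 with a common value of $s$. It remains to exclude agreement between a model on a tree $T$ other than the star and a star, whose parameters we mark with primes.

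In $T$ choose a child $M_j$ of the root, a child $M_i$ of $M_j$, and two further alterations $M_k,M_l$. Since $C_{ij}^*>0$, the distribution $\varphi'$ is not a point mass. In the star the observations are independent given $t$, with strictly increasing means $y_m(t)=b'-\gamma'e^{-\lambda'_mt}$. Hence all observed covariances are positive.

On $T$ we have $X_i(1-X_j)=0$, so

$$E[(Y_i-a)(b-Y_j)f(Y_k,Y_l)]=0$$

for every function $f$. Evaluate this in the star for $f=1$, $f=b'-Y_k$ and $f=(b'-Y_k)(b'-Y_l)$. With $F(t)=(y_i(t)-a)(b-y_j(t))$, we obtain

$$\int F(t)e^{-ct}d\varphi'(t)=0\qquad\text{for }c=0,\ \lambda'_k,\ \lambda'_k+\lambda'_l.\tag{8}$$

The function $F$ has at most two zeros, and so has $d\le2$ sign changes. Choose a nonzero combination $g$ of $d+1$ of these exponentials that vanishes at the sign changes. Such a combination has at most $d$ real zeros, counted with multiplicity. Thus $Fg$ has constant sign and vanishes only where $F$ does. By Eq. (8), $\varphi'$ is supported on the zeros of $F$, so it has exactly two atoms $t_1,t_2$.

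For $z=y_i(t_1)$, the factor $z-Y_i$ removes the contribution of $t_1$ to each expectation defining $D_{i;jk}$ and $D_{i;kl}$. Independence given $t_2$ then makes both quadratics vanish. The same holds for $z=y_i(t_2)$. Both have positive leading coefficients, so they have the same two roots. By Lemma 2.1, $D_{i;jk}(a)=0$. Therefore $D_{i;kl}(a)=0$, and Eq. (6) gives

$$\operatorname{Cov}(X_k,X_l\mid X_i=1)=0\quad\text{on }T.$$

If $\varphi$ is not a point mass, this contradicts Lemma 0(b). If it is a point mass, different branches are independent, so $T$ has only one branch. Given $X_j=1$, the subtree rooted at $M_j$ is then a timed tree with the nonconstant observation time $r_j$. Lemma 0(b) again gives a contradiction.

For the estimator we use an enumeration argument of the kind in Dembo and Peres (1994). By Carathéodory's theorem, $\varphi$ can be replaced by a distribution with at most $2^n$ atoms without changing the law of $Y$. For each tree, the attainable vectors of frequencies of order four therefore form a countable union of compact sets.

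List these compact sets for all trees, and report the tree of the first set within distance $N^{-1/3}$ of the sample frequencies, if there is one. Almost surely the true vector is eventually within that distance. The finitely many sets preceding the first one that contains it lie at positive distance from it. That first set is thus eventually selected, and it belongs to the true tree by the first assertion. □

If $p_k^*\ne p_l^*$, one can use the exponents $0,\lambda'_k,\lambda'_l$ in Eq. (8), which requires only triples. For $n\ge4$, quadruples are therefore needed only when $n-2$ of the marginal frequencies coincide.

## 7. DISCUSSION

For timed trees with at least four alterations, the topology is always identifiable and can be estimated consistently. Yet the sample size required is not controlled by the parameters in Eq. (2), even under the hypotheses of the Reconstruction Theorem. Knowing that at least one alteration requires another restores a uniform bound. The question with no such bound is whether there is any order of occurrence at all.

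The construction uses positive error rates of both kinds, unrestricted observation-time distributions, and an initiating event whose rate may be arbitrarily large. It gives no lower bound for untimed trees or for known error rates. It would be useful to know the optimal sample size when the ratios of the rates are bounded. We have also made no attempt to optimize the exponent in Theorem 2, which serves only to show that a polynomial bound exists.
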